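\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\algo}[1]{\textsc{Algorithm~#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\title{An Approximation Scheme for Non-preemptive Speed-scaling\\ with One Additional Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with release dates, deadlines and works have to run without interruption on identical processors, where speed $s$ requires power $s^\alpha$ for a fixed $\alpha>1$.
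Let $\OPT_m$ be the minimum energy on $m$ processors, where $m$ is part of the input.
We give a randomized algorithm that, for every fixed $\eps>0$, finds in polynomial time a schedule of energy at most $(1+\eps)\OPT_m$ on $m+1$ processors.
Nothing is assumed about the time windows or the works.
With $O(\eps^{-1}\log\eps^{-1})$ additional processors, the running time is also polynomial in $1/\eps$.
With no additional processor, we obtain the ratio $1+O(\sqrt{\log m/m})$ for $n$ jobs, provided that $m$ exceeds a suitable constant times $\log\log n$.
For agreeable and clique instances, it suffices that $m$ exceeds a constant.
\end{abstract}

\section{Introduction}

A speed-scalable processor trades time for energy: at speed $s$ it consumes $s^\alpha$ per unit of time.
In the model of Yao, Demers and Shenker~\cite{YDS}, each of $n$ jobs has a work $w_j$ that must be done within its \emph{window} $W_j=[r_j,d_j]$, and the total energy is to be minimized.
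We study the version with $m$ identical processors in which no job may be interrupted, denoted by $S|r_j,d_j|E$.

Bampis, Lucarelli and Nemparis~\cite{BLN} approached this problem by converting an optimal preemptive schedule.
They lose a constant factor on \emph{agreeable} instances, where release dates and deadlines come in the same order, and on \emph{clique} instances, where all windows share a point.
They also showed that in general the loss can be of order $n^{\alpha-1}$, because a long job occupies its processor during the entire windows of many short ones.
This leaves two questions.
What should replace the preemptive lower bound when windows are nested and there are many processors?
And must the ratio deteriorate as $m$ grows, as it does in their bounds?

\subsection{Related work}

With preemption and migration, the problem is polynomial~\cite{YDS,AAG}.
Without migration, there is an approximation whose ratio is the Bell number $B_{\lceil\alpha\rceil}$~\cite{GNS}, and it carries over to non-preemptive agreeable instances.
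Megow and Zondervan~\cite{MZ} recently showed that $2m-1$ processors suffice to remove migration.

The non-preemptive problem is strongly $\mathcal{NP}$-hard on one processor~\cite{AH}.
Constant ratios for that case appear in~\cite{AH,BKLLS,CLMM,BLL}, and Huang and Ott~\cite{HO} gave a quasi-polynomial scheme for laminar windows.
For $m$ processors, the extended version~\cite{BKLLN} of~\cite{BLN} obtains $(2-\frac1m)^{\alpha-1}$ on agreeable instances and $m^\alpha n^{(\alpha-1)/m}$ in general.
The ratios in~\cite{CLMM,BLL} are of order $(w_{\max}/w_{\min})^\alpha$, and~\cite{BLL} asks for a constant one.
Im and Shadloo~\cite{IS} announced a $(1+\eps)$-approximation for several processors in quasi-polynomial time; see also the dynamic programming framework of~\cite{ILMT}.

\subsection{Our contribution}

Our main result (Theorem~\ref{thm:one}) is that, for every $m$, one additional processor suffices to come within a factor $1+\eps$ of $\OPT_m$ in polynomial time.
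The degree of the polynomial depends on $\eps$ and $\alpha$ only.
If the number of additional processors may depend on $\eps$, the scheme becomes fully polynomial (Theorem~\ref{thm:few}).
If $m$ is not too small, we obtain a ratio tending to $1$ without any additional processor (Theorem~\ref{thm:none}).
We do not obtain a polynomial-time scheme on exactly $m$ processors for all $m$.
Table~\ref{tbl} lists the results.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Instances & Earlier ratio on $m$ processors & Our ratio & Our processors\\
\hline\hline
general & $O((w_{\max}/w_{\min})^\alpha)$ \cite{BLL} & $1+\eps$ & $m+1$\\
general & the same & $1+\eps$ $^{(*)}$ & $m+O(\eps^{-1}\log\eps^{-1})$\\
general, $m\ge c\log\log(n+3)$ & the same & $1+O(\sqrt{\log m/m})$ & $m$\\
agreeable, $m\ge c$ & $(2-\frac1m)^{\alpha-1}$ \cite{BKLLN} & $1+O(\sqrt{\log m/m})$ & $m$\\
clique, $m\ge c$ & $(4-\frac2m)^{\alpha-1}$ \cite{BLN} & $1+O(\sqrt{\log m/m})$ & $m$\\
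\hline
\end{tabular}
\caption{Polynomial-time ratios with respect to $\OPT_m$. The constant $c$ depends on $\alpha$. $^{(*)}$The time is polynomial in $1/\eps$ as well.}
\label{tbl}
\end{table}

We replace the preemptive bound by \emph{certificates}.
Before $k$ jobs may span an interval, we require a schedule of the jobs inside that interval on $k$ fewer processors.
This is a priced form of the recursive constraints that Chuzhoy et al.~\cite{CGKN} use for machine minimization.
A certificate is used only when a random rounding fails, so its price decreases exponentially with $k$ (Section~\ref{sec:complete}).
This yields Theorems~\ref{thm:few} and~\ref{thm:none}.

With only one additional processor, the outermost layers of jobs cannot be rounded independently.
In Section~\ref{sec:structure} we use dual prices to separate the jobs by speed, leaving $O(\log n)$ types of jobs at a time.
In Section~\ref{sec:algorithm} we replace each type by a sample with hidden geometric multiplicities.
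A stochastic dynamic program then needs only $O(1)$ bits per type.
The sampling borrows from Bencz\'ur and Karger~\cite{BK} and from Morris's counter~\cite{Morris}, and the random shifts follow~\cite{HM,Arora}.

\subsection{Notation and Preliminaries}

Let $\beta=\alpha-1$. The constants $c,c_0,c_1,\ldots$ depend on $\alpha$ only.
The data are rational, we may assume $m\le n$, and energies are evaluated to polynomially many bits.
Our algorithms always return feasible schedules.
We bound their expected energy; repetition and Markov's inequality then give the bound with high probability, up to a factor $1+\eps$.

A \emph{slot} of job $j$ is an open interval $I\subseteq W_j$, and it costs $E_j(I)=w_j^\alpha/|I|^\beta$.
The \emph{load} of a family of intervals on a nonempty interval or point $X$ is the number of members that \emph{contain} $X$.
Since interval graphs are perfect, a schedule $S$ on $q$ processors is a choice of slots with load $\load_S(x)\le q$ at every point $x$.
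Let $\J(I)=\{j:W_j\subseteq I\}$, and let $E(S,I)$ be the part of the energy $E(S)$ that is spent on $\J(I)$.
The optimum for $\J(I)$ on $q\ge0$ processors is $\OPT_q(I)\in[0,\infty]$.
A slot never contains its own window, which is closed. Hence, for a schedule $S$ on $m$ processors,
\begin{equation}\label{eq:cover}
\load_S(I)\ge k\quad\Longrightarrow\quad \OPT_{m-k}(I)\le E(S,I).
\end{equation}
Release dates and deadlines are \emph{events}. Consecutive events bound an \emph{elementary} interval.

Fix an origin of time and a power of two $Q$.
A \emph{range} with \emph{unit} $2^i$, $i\in\mathbb Z$, is an open interval of length at most $Q2^i$ whose ends are multiples of $2^i$.
Its at most $Q^2$ open subintervals with such ends are \emph{aligned}.
A \emph{box} is a range that is one unit long.
Two boxes are nested or disjoint, and every interval contains a box of at least a quarter of its length.
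A nonempty intersection of ranges is a range.

\begin{proposition}\label{prop:antichain}
If no member of a family of ranges contains another, then every point lies in at most $\Lambda=2Q^3$ members.
\end{proposition}
\begin{proof}
Among the members containing the point, take one of largest unit. Every other one contains one of its two ends.
Among those containing the end $e$, take one of largest unit $u$. It contains $(e-u,e+u)$.
So the rest are longer than $u$, and their units lie in $(u/Q,u]$.
At most $Q^2$ ranges of a given unit contain $e$, and the bound follows.
\end{proof}

The next proposition adapts the discretization of~\cite{HO}.

\begin{proposition}\label{prop:discrete}
For $Q\ge8$ we can compute a family $\F$ of $\mathrm{poly}(n,Q)$ ranges, each at least $Q/4$ units long, such that some schedule $T$ on $m$ processors has slots $R_j\in\F$ and energy $(1+O(1/Q))\OPT_m$.
Each $R_j$ lies in an interval of length at most $2|R_j|$ that does not depend on the origin.
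\end{proposition}
\begin{proof}
Divide each elementary interval into $Q(2n+1)$ equal steps.
The ends of the optimal slots cut it into at most $2n+1$ pieces.
Multiply their lengths by $1-1/Q$, round up to whole steps, and give the remaining time to the last piece.
The order of all ends and events is preserved, so the schedule stays feasible.
Finally, round each slot $I$ inwards to the unit in $[|I|/Q,2|I|/Q)$.
\end{proof}

The following is a form of the argument for common release dates in~\cite{BLN}. It holds symmetrically at the right end.

\begin{proposition}\label{prop:pack}
Consider jobs with slots $B_j\subseteq(a,b)$ and $a\in W_j$, and numbers $\lambda_j>0$ such that $\sum_{j:x\in B_j}\lambda_j\le\vartheta\le1$ for all $x$.
Then one processor can run these jobs within $(a,a+\vartheta(b-a))$, giving job $j$ the time $\lambda_j|B_j|$.
\end{proposition}
\begin{proof}
Start at $a$ and run the jobs in the order of $\sup B_j$. Job $j$ ends by $a+\vartheta(\sup B_j-a)\le d_j$.
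\end{proof}

Suppose now that each job independently draws at most one range.
Let $g$ be a function with $g(X)\ge g(X')\ge g_{\min}$ whenever $X\subseteq X'$.
To \emph{thin to $g$} means to discard every job whose range has an aligned subinterval $X$ of load more than $g(X)$.

\begin{proposition}\label{prop:thin}
After thinning, the load on every $X$ is at most $g(X)$.
If the expected load on every $X$ was at most $(1-\eps)g(X)-a$, where $a\ge-1$ and $\eps\le1$, then a job, given its own range, is discarded with probability at most $3Q^2\exp(-\eps^2g_{\min}/4-\eps a/2)$.
\end{proposition}
\begin{proof}
Among the surviving ranges containing $X$, take one of smallest unit, and let $X'$ be its smallest aligned subinterval containing $X$.
All these ranges contain $X'$, so there are at most $g(X')\le g(X)$ of them.
For the second claim, a sum of independent indicators of mean $\mu$ exceeds $g-1$ with probability at most $\exp(\lambda(1+\lambda)\mu-\lambda(g-1))$ for $0<\lambda\le1$.
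Take $\lambda=\eps/2$ and sum over the aligned subintervals.
\end{proof}

\section{From Partial to Complete Schedules}\label{sec:complete}

A \emph{certificate} for $M$ processors is a triple $(I,k,S)$.
Here $I$ is a range or $\mathbb R$, the \emph{level} $k$ is an integer in $[0,M]$, and $S$ schedules $\J(I)$ on $M-k$ processors.
Given a set of certificates, the \emph{height} $h(X)$ is the largest level of one whose interval contains $X$, or $0$ if there is none.

\algo{Complete} receives certificates, one of which, the \emph{root}, has the interval $\mathbb R$.
It also receives a slot $I_j$ for each job, called its \emph{first choice}.
This is either a fixed range (the job is \emph{placed}) or an independent random box (the job \emph{floats}).
The parameters are $\eps,\delta\in(0,1]$ and $K\ge0$. For a sufficiently large $c$, put
\[
\rho=\frac{\eps}{12Q^2(K+1)},\qquad \vartheta=\frac\delta c,\qquad
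\eta=\Big(\frac{\delta\eps}{2Q(K+1)}\Big)^{c},\qquad \omega(k)=\delta\,2^{-(\eps k-K)^+/4}.
\]
The \emph{cost} of a certificate $(I,k,S)$ is $\omega(k)E(S)$.

\begin{algorithm}[h!]
\algo{Complete}
\begin{algorithmic}[1]
\STATE In each level, keep one certificate for each maximal interval. Define
$D(X)=\max\{k+\load_S(X): (I,k,S)\text{ is kept and }X\subseteq I\}$;
\STATE For each job $j$, fix a certificate $(I,k,S)$ attaining $D(W_j)$, and a box $A_j$ filling at least a quarter of the slot of $j$ in $S$;
\STATE Draw a uniformly random box $B_j\subseteq A_j$, of the largest length that is at most the unit of $I_j$ and at most $\rho|A_j|/(2\Lambda(k+1)^2)$;
\STATE Scan all $I_j$ and $B_j$ by non-increasing unit, with ties broken by job index and $I_j$ before $B_j$. Skip $B_j$ if $I_j$ was accepted. Accept an interval if each of its aligned subintervals $X$ lies in fewer than $D(X)$ accepted intervals;
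\STATE If $B_j$ is refused too, make $j$ a \emph{guest} of an accepted interval that contains $B_j$ but not $W_j$;
\STATE In each accepted interval, run the guests in the first and last $\vartheta$-fraction by Proposition~\ref{prop:pack}, with $\lambda_j=\vartheta/(2\Lambda D(B_j)^4)$, and run the owner in between;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:complete}
Suppose that, for every $X$,
(i) the load of the placed jobs is $0$ or at most $\min\{h(X)-1,\,K+(1-\eps)h(X)\}$, and
(ii) the expected load of the floating jobs is at most $\eta h(X)$.
Then \algo{Complete} returns a schedule on $M$ processors whose expected energy is at most $(1+\delta)\sum_j\Ex[E_j(I_j)]$ plus the cost of the certificates.
\end{lemma}
\begin{proof}
We have $h\le D\le M$, and $D$ does not decrease when its argument shrinks.
By Proposition~\ref{prop:antichain}, the boxes $A_j$ containing a given $X$ come from at most $\Lambda$ certificates of each level $k<D(X)$, and at most $D(X)$ come from each certificate.
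So there are at most $\Lambda D(X)^2$ of them.
Moreover, whatever the first choices are, $\sum_j\Pr[X\subseteq B_j]\le\rho D(X)$.

\emph{Feasibility.}
The accepted load on every $X$ stays at most $D(X)$.
Indeed, when an interval containing $X$ is accepted, let $X'$ be its smallest aligned subinterval containing $X$.
All earlier intervals containing $X$ contain $X'$, so fewer than $D(X')\le D(X)$ of them were accepted.
In particular, the accepted intervals fit on $M$ processors.

The slot of $j$ in its certificate contains $B_j$ but not $W_j$, so $D(B_j)>D(W_j)$.
A refused $B_j$ lies in $D(B_j)$ accepted intervals, of which at most $D(W_j)$ contain $W_j$.
Hence the interval required in Line~5 exists, and $W_j$ contains one of its ends.
At most $\Lambda d^2$ boxes $B_j$ with $D(B_j)=d$ contain a given point, as they all contain the smallest of them.
So the $\lambda_j$ sum to at most $\vartheta$ at each point, and Line~6 is valid.

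\emph{Probability of refusal.}
Let $X$ be tested in Line~4. Then $D(X)\ge1$, by (i), (ii) or the previous paragraph.
Let $s(X)$ be $D(X)$ minus the load of the placed jobs.
By (i), $s(X)\ge\max\{1,\eps D(X)-K\}\ge\eps D(X)/(K+1)$.
The test fails only if $X$ lies in at least $s(X)$ accepted intervals of other jobs that are floating first choices or boxes $B_i$.
Their number is bounded by a sum of independent indicators of mean at most $(\eta+\rho)D(X)\le s(X)/6$.
Thus the test fails with probability at most
\begin{equation}\label{eq:tail}
2^{-s(X)}\le 2^{-(\eps D(X)-K)^+}.
\end{equation}

We also need a bound that is small when $D(X)$ is small.
Let $p$ be the largest probability that $I_j$ is refused, over all $j$, all values of $I_j$, and all runs of Line~4 on a subset of the jobs with $D$ unchanged.
Until $I_j$ is scanned, the run agrees with the run without $j$.
In that run, given $I_i$, the refusal of $I_i$ is independent of $B_i$.
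So the expected number of accepted boxes $B_i$ containing $X$ is at most $p\rho D(X)$.
Markov's inequality gives $p\le Q^2(\eta+p\rho)(K+1)/\eps$, and therefore $p\le2Q^2(K+1)\eta/\eps$.

\emph{Energy.}
Line~6 increases the energy of an owner by a factor of at most $1+\delta/2$.
Let $\Pi$ stand for any polynomial in $Q$, $K+1$, $1/\eps$ and $1/\delta$.
If $j$ has energy $e_j$ in its certificate, of level $k$, then $E_j(B_j)\le\Pi\,(k+1)^{2\beta}(E_j(I_j)+e_j)$.
Fix $I_j$ and $B_j$.
The job needs $B_j$ with probability at most $\min\{p,Q^22^{-(\eps k-K)^+}\}$.
It is a guest, which costs a further factor $\Pi D(B_j)^{4\beta}$, with probability at most $\min\{p,2^{-(\eps D(B_j)-K)^+}\}$.
Now use $\min\{a,b\}\le\sqrt{ab}$, $D(B_j)>k$, and $(x+1)^{6\beta}2^{-(\eps x-K)^+/4}\le\Pi$ for $x\ge0$.
The two cases together contribute at most
$\sqrt p\;\Pi\;2^{-(\eps k-K)^+/4}(E_j(I_j)+e_j)$.
Our choice of $\eta$ makes $\sqrt p\,\Pi\le\delta/2$. Summing over $j$ proves the lemma.
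\end{proof}

A floating job may also bring its own certificate.
In a \emph{reserve}, each job that is not placed independently draws a box $V_j\subseteq W_j$ and a level $k_j\ge1$, so that each level has expected load at most $1$ at every point.
If $k_j$ exceeds the level of the root, the job supplies a certificate of level $k_j$ on $V_j$.

\begin{corollary}\label{cor:reserve}
Lemma~\ref{lem:complete} holds with a reserve in place of (ii).
A job of the reserve then contributes the expectation of $\Gamma E_j(V_j)$ plus that of the cost of its certificate, where $\Gamma=O(\eta^{-\beta})$.
\end{corollary}
\begin{proof}
Draw the reserve, and let $n_j$ be the number of drawn boxes of level $k_j$ that contain $V_j$.
Let $I_j$ be a random box in $V_j$ of the largest length not exceeding $\eta|V_j|/(2n_j^2)$.
The $i$-th largest box of one level through a point has $n_j\ge i$.
So each level adds at most $\eta$ to the expected load on $X$, and only the levels up to $h(X)$ add anything.
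This is (ii).
Given the draw of $j$, the number $n_j-1$ is a sum of independent indicators of mean at most $1$, and hence $\Ex[n_j^{2\beta}]=O(1)$.
\end{proof}

The same procedure produces the schedules that certificates need.

\begin{proposition}\label{prop:tables}
In polynomial time we can compute, for all $I$ and $1\le q\le m$, a schedule of $\J(I)$ on $q$ processors whose energy $F_q(I)$ is, with high probability, at most $c_0\OPT_q(I)$.
\end{proposition}
\begin{proof}
There are $O(n^2)$ sets $\J(I)$. Put $F_0=\OPT_0$ and use induction on $q$.
Fix $I$ and write $\OPT=\OPT_q(I)$.
By Proposition~\ref{prop:discrete}, some schedule $T$ of energy at most $c_2\OPT$ uses only boxes from a known family of polynomial size.
Take $Q=\eps=1$, $K=0$, $\delta=1/(100c_2)$ and $c_0=4c_2\Gamma$.
By linear programming, find a reserve for all jobs, on these boxes and the levels $1,\ldots,q$, that minimizes the expectation of $\sum_j(\Gamma E_j(V_j)+\omega(k_j)F_{q-k_j}(V_j))$.

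One candidate comes from $T$: the level of a slot is the number of slots containing it, with equal slots ranked by index.
Slots of the same level are disjoint, and $\sum_{k\ge1}\omega(k)\le6\delta$.
So, by~(\ref{eq:cover}), the minimum is at most $(\Gamma+6\delta c_0)E(T)\le0.31c_0\OPT$.

Given any schedule $S$, apply Corollary~\ref{cor:reserve} with the root $(\mathbb R,0,S)$ and no placed job.
The best of polynomially many trials has energy at most $0.62c_0\OPT+0.02E(S)$, with high probability.
Start by giving each job its own $1/n$-fraction of an elementary interval, which is within an exponential factor of $\OPT$.
Polynomially many iterations then suffice.
\end{proof}

From now on we assume these bounds, and all certificates use these schedules.
By restricting schedules to subsets of jobs, we make $F_q(I)$ monotone in $I$.
Restriction also shows that, if intervals $X_i\subseteq X$ have load at most $p$ at every point, then
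\begin{equation}\label{eq:sum}
\textstyle\sum_iF_q(X_i)\le c_0\,p\,F_q(X).
\end{equation}

\section{Several Additional Processors}

In the rest of the paper $\eps\le1/20$, $Q$ is the power of two in $[1/\eps,2/\eps)$, and $\F$ and $T$ are as in Proposition~\ref{prop:discrete}.
We first show how a linear program can buy certificates.
For every nonempty intersection $X$ of members of $\F$ and every $1\le k\le m$, introduce \emph{height variables} $u_{X,k}\in[0,1]$ and $z_{X,k}\ge0$, with
\[
u_{X,k}\le\sum_{X'\supseteq X}z_{X',k}\qquad\text{and the cost}\qquad 2c_0\Lambda\sum_{X,k}k^2\omega(k)F_{m-k}(X)\,z_{X,k}.
\]
Variables of infinite cost are set to $0$. Load constraints need only be imposed on these intersections $X$.

\begin{proposition}\label{prop:height}
(a) Height variables yield certificates for $m$ processors, of no greater cost, such that $k_0+\sum_{k>k_0}u_{X,k}\le\max\{k_0,h(X)\}+1$ for all $X$ and $k_0\ge0$.

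(b) Fix $k$ and a set of intersections $X$ with $\load_T(X)\ge k$.
Setting $u_{X,k}=1$ on this set costs at most $2c_0^2\Lambda^2k^2\omega(k)$ times the energy that $T$ spends on the union of the sets $\J(X)$.
\end{proposition}
\begin{proof}
(a) In level $k$, certify the maximal $X$ with $u_{X,k}\ge1/(2k^2)$.
Each of them has $2k^2\sum_{X'\supseteq X}z_{X',k}\ge1$, so the cost bound follows from~(\ref{eq:sum}) with $p=\Lambda$.
The levels above $h(X)$ add at most $\sum_k1/(2k^2)<1$ to the sum.
(b) Set $z_{X,k}=1$ on the maximal members, and use~(\ref{eq:cover}) and Proposition~\ref{prop:antichain}.
\end{proof}

\algo{Round} uses $M$ processors, where $M=m+r$ or $M=m$. It takes $K=0$ and $\delta=\eps^{c}$ for a large $c$.

\begin{algorithm}[h!]
\algo{Round($M,r$)}
\begin{algorithmic}[1]
\STATE Assign the jobs fractionally to slots in $\F$, with load at most $\sum_ku_{X,k}$ on each $X$, minimizing the energy plus the cost of the height variables;
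\STATE Take the certificates of Proposition~\ref{prop:height}, of height $h$. Raise their levels by $M-m$ and add a root of level $r$. The height becomes $h'=\max\{r,h+M-m\}$;
\STATE Let each job draw a slot and, with probability $4\eps$, replace it by a random one of its two halves. Thin to $(1-\eps)h'$, and place the survivors;
\STATE Let each other job float: it draws a new slot, and then a random box in it of the largest length not exceeding $\eta/2$ units;
\RETURN the output of \algo{Complete};
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:few}
For a suitable $r=O(\eps^{-1}\log\eps^{-1})$, \algo{Round($m+r,r$)} returns a schedule on $m+r$ processors of expected energy $(1+O(\eps))\OPT_m$.
Its running time is polynomial in the input size and in $1/\eps$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:height}(b) and the choice of $\delta$, the linear program has value at most $(1+\eps)E(T)$.
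Its load on $X$ is at most $h(X)+1$.
So Lines~3 and~4 ensure conditions (i) and (ii) of Lemma~\ref{lem:complete} for $h'$.
Halving costs a factor $1+O(\eps)$ and reduces the expected load to $(1-2\eps)(h+1)$.
As $h'=h+r$, Proposition~\ref{prop:thin} applies with $a=(1-2\eps)(r-1)$.
Thus a job floats with probability at most $3Q^2e^{-\Omega(\eps r)}$.
Floating multiplies its expected energy by at most $(4Q/\eta)^\beta=\eps^{-O(1)}$, and we choose $r$ so that the product is at most $\eps$.
Finally, the root costs at most $\delta c_0\OPT_m$.
\end{proof}

\section{No Additional Processor}

Let $\kappa\le n$ be the largest number of pairwise disjoint windows contained in one window.
Agreeable and clique instances have $\kappa=1$.
To run \algo{Round} with $M=m$, we need a root of high level.

\begin{proposition}\label{prop:loglog}
If $q\ge c\log\log(\kappa+3)$, then $\OPT_q=O(m^\beta)\,\OPT_m$.
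\end{proposition}
\begin{proof}
Fix an optimal schedule on $m$ processors.
We first fit all jobs on one processor, losing a factor of at most $(2m(\kappa+2))^\beta$ on each.
As with the landmarks of~\cite{AH}, repeatedly mark the earliest deadline of a window that contains no mark.
The windows chosen in this way are disjoint, so every window contains between $1$ and $\kappa+1$ marks.
Cut each slot at the marks and keep its longest piece.
That piece lies in a gap between marks, and the job's window contains an end of the gap.
Apply Proposition~\ref{prop:pack} at both ends of each gap, with $\lambda_j=1/(2m)$ and $\vartheta=1/2$.

This schedule is kept for processor $q$.
Shrink the optimal slots to boxes, and let $\bar m$ be the power of two in $[m,2m)$.
Put $s_0=0$, $a_i=1+\lfloor s_{i-1}/(2\beta)\rfloor$ and $s_i=s_{i-1}+a_i$.
In round $i<q$, every job draws a random sub-box of relative length $2^{-a_i}/\bar m$.
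It is \emph{blocked} if its sub-box lies in that of another job, which has probability at most $2^{-a_i}$.
The unblocked sub-boxes are disjoint.
Run each job on the processor $i$ of the first round in which it is unblocked, or on processor $q$ if there is none.
Its expected energy grows by a factor of at most
\[
(16m)^\beta\sum_{i}2^{-s_{i-1}/2}+2^{-s_{q-1}}(2m(\kappa+2))^\beta .
\]
This is $O(m^\beta)$, because $s_i\ge(1+\frac1{2\beta})^{i-1}$.
\end{proof}

\begin{theorem}\label{thm:none}
If $m\ge c\log\log(\kappa+3)$ for a sufficiently large $c$, then \algo{Round($m,\lfloor m/2\rfloor$)} is a randomized $(1+O(\sqrt{\log m/m}))$-approximation algorithm for $S|r_j,d_j|E$.
\end{theorem}
\begin{proof}
Follow the proof of Theorem~\ref{thm:few} with $\eps=c_3\sqrt{\log m/m}$.
Proposition~\ref{prop:thin} now applies with $a=-1$ and $g_{\min}\ge m/4$.
So a job floats with probability $O(Q^2)e^{-\eps^2m/16}$, which is small enough if $c_3$ is large.
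By Proposition~\ref{prop:loglog}, the root costs $2^{-\Omega(\eps m)}O(m^\beta)\OPT_m=O(\eps)\OPT_m$.
\end{proof}

\section{One Additional Processor: Structure}\label{sec:structure}

From now on $\eps$ is fixed, and the works are rounded up to powers of $1+\eps$.
The origin of time is uniformly random modulo the largest box length in use; polynomially many scales and random bits suffice.

\paragraph{Tiers.}
Let $A\ge\Lambda/\eps^2$ be a power of two, $p=\lceil A^\beta/\eps\rceil$ and $B=A^p$.
Let $N=\bar NA^i$, where $i\in\{0,\ldots,p-1\}$ is random and $\bar N\ge2B/\eps$ is a power of two that is sufficiently large in terms of $\eps$ and $\alpha$.
Put $N_t=NB^t$. The \emph{tiers} are $t=0$ and all $t\ge1$ with $N_{t-1}\le m$.
We will apply Corollary~\ref{cor:reserve} with $K=\lfloor4\eps^2N\rfloor$ and $\delta=\eps/(c_0N^3)$.
Then $\Gamma=N^{O(1)}$, and $\omega(k)\le2^{-\eps k/8}$ for $k\ge N/2$.
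Put $\omega_t=\omega(N_{t-1}/2)$.
We write $\zeta$ for any quantity that is $2^{-\Omega(N)}$ for fixed $\eps$, such as $\sum_{t\ge1}N_t^{O(1)}\sqrt{\omega_t}$.

Given a height function $h$, define the load bounds $g^i_0=i\eps^2N$ and, for $t\ge1$,
\[
g^i_t(X)=\min\big\{\,i\eps^2N_t,\ (1-(10-i)\eps)\max\{N_{t-1},h(X)\}\,\big\}\qquad(2\le i\le7).
\]
They satisfy $g^i_t\le(1-\eps)g^{i+1}_t$ and, for $t\ge1$, $g^i_t+\eps N_{t-1}\le g^{i+1}_t$.
In particular, thinning from expected load $g^i_t$ to $g^{i+1}_t$ discards a job with probability $\zeta$.

The \emph{depth} of job $j$ is $\load_T(R_j)$, and its tier in $T$ is the least $t$ such that the depth is at most $N_t$.
The slots of depth at most $k$ have load at most $\Lambda k$ at any point; to see this, apply Proposition~\ref{prop:antichain} to the minimal ones through that point.
If $j$ has tier $t$ and depth more than $N_t/A$, let $I_j$ be a random one of the $A$ equal parts of $R_j$.
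Otherwise let $I_j$ be a random half of $R_j$ with probability $16\eps$, and $R_j$ itself with the remaining probability.
We add the halves and the $A$ parts of all members of $\F$ to $\F$.

The first case occurs for at most one value of $i$, so the expected energy grows by a factor $1+O(\eps)$.
Tier $t$ now has expected load at most $2\Lambda N_t/A$ and at most $(1-8\eps)\load_T$.
This is at most $g^2_t$ for $h=\load_T$.
Thin each tier to $g^3_t$, and let $\mathcal D$ be the set of discarded jobs.

\paragraph{Penalties.}
We compute a reserve for all jobs by a linear program.
Put $\phi_0=0$ and $\phi_t(X)=\omega_tF_{m-N_{t-1}}(X)$ for $t\ge1$.
An \emph{option} of job $j$ consists of a tier $t$, an open interval $U\subseteq W_j$ between two events, and a power of two $\sigma\le|U|/3$.
It stands for a uniformly random box of length $\sigma$ in $U$, which covers any given point with probability at most $3\sigma/|U|$.
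The level is $1$ if $t=0$, and uniform in $(N_{t-1}/2,N_{t-1}]$ otherwise.
Level $1$ will need no certificate; this is the role of the additional processor.

The option costs $\Gamma w_j^\alpha\sigma^{-\beta}+3c_0\sigma\phi_t(U)/|U|$.
By~(\ref{eq:sum}), this bounds the contribution of $j$ in Corollary~\ref{cor:reserve}.
The option uses $3\sigma/|U|$ units of tier $t$ on each elementary interval in $U$, and the capacities are $a_0=1$ and $a_t=N_{t-1}/2$.
We allow all $\sigma\ge2^{-\mathrm{poly}}$, for a polynomial in the input size that covers every length used below.

Solve the program and its dual, neither of which depends on the origin.
Let the \emph{penalty} $y_j$ be the dual variable of job $j$, rounded up to a power of two.
By complementary slackness, leaving $j$ to the reserve costs at most $y_j$.
Write $y(\cdot)$ for sums of penalties and $Y$ for their total.
Spread the dual variable of each capacity constraint uniformly over its elementary interval, to obtain a measure $P_t$ for each tier.
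The dual value is nonnegative, so $\sum_ta_tP_t(\mathbb R)\le Y$, and hence $\sum_tN_tP_t(\mathbb R)\le NY$.

Every interval has a part, of at least a third of its length, that either runs between two events or lies in an elementary interval.
Taking $\sigma\in(x/18,x/9]$, dual feasibility therefore gives
\begin{equation}\label{eq:dual}
y_j\le c_1\Big(\Gamma w_j^\alpha x^{-\beta}+\frac{x}{|U|}\big(\phi_t(U)+P_t(U)\big)\Big)
\quad\text{for every slot $U$ of $j$, every $t$, and $x\le|U|$.}
\end{equation}
Apply this with $U=R_j$, the tier of $j$ in $T$, and $x=\xi|R_j|$.
By~(\ref{eq:cover}), any set $\J'$ of jobs satisfies
\[
y(\J')\le c_1\Gamma\xi^{-\beta}\sum_{j\in\J'}E_j(R_j)+c_1\xi\,\big(\zeta\,\OPT_m+\Lambda NY\big).
\]
For the set of all jobs and $\xi=1/(2c_1\Lambda N)$, we get $Y\le N^{c_4}\OPT_m$.
Fix $\gamma=N^{-c_4-2}$, so that $\gamma NY\le\OPT_m/N$.
For $\J'=\mathcal D$ and $\xi=\gamma$, we get $\Ex[y(\mathcal D)]\le\eps\OPT_m$.

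\paragraph{Prices.}
Let $\mu(X)=y(\J(X))$.
A range $X\in\F$ is a \emph{$t$-roof}, for $t\ge1$, if $\phi_t(X)\le\sqrt{\omega_t}\,\mu(X)$.
Let $t(X)$ be the largest $t$ such that $X$ lies in a $t$-roof, or $0$ if there is none.
Let $\mu_t(X)$ be the total penalty of the jobs in $\J(X)$ with $t(W_j)=t$.
The \emph{fee} and the \emph{price} of $X$ in tier $t$ are
\[
f_t(X)=\phi_t(X)+\mu(X)\cdot\mathbf 1[t(X)<t],\qquad \tau_t(X)=f_t(X)+P_t(X)+\mu_t(X)/N_t .
\]
Both are monotone in $X$.

For $j\notin\mathcal D$, let $t_j$ be the larger of $t(I_j)$ and the tier of $j$ in $T$.
Raising tiers in this way adds at most $6\eps^2N_{t-1}$ to the load of tier $t\ge1$, so the loads are at most $g^4_t\le N_t$.
The jobs raised to tier $t$ lie in maximal $t$-roofs. By~(\ref{eq:sum}), their fees sum to at most $c_0N_t\Lambda\sqrt{\omega_t}\,Y$.
Any other job of tier $t\ge1$ has $\phi_t(I_j)\le c_0\omega_tE(T,I_j)$.
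If in addition $t(I_j)<t$, then $I_j$ is not a $t$-roof, so $\mu(I_j)\le c_0\sqrt{\omega_t}E(T,I_j)$.
Consequently,
\begin{equation}\label{eq:prices}
\textstyle\sum_jf_{t_j}(I_j)\le\zeta\,\OPT_m,\qquad \sum_j\tau_{t_j}(I_j)\le\zeta\,\OPT_m+(N+1)Y .
\end{equation}

\paragraph{Frames and bands.}
Define the \emph{length} $\ell_j$ of a job by $w_j^\alpha\ell_j^{-\beta}=y_j$, and its \emph{density} by $\theta_j=y_j/\ell_j$.
Let $\chi=(2c_1\Gamma)^{1/\beta}$. With $x=\chi\ell_j$, inequality~(\ref{eq:dual}) becomes
\begin{equation}\label{eq:density}
\theta_j\le2c_1\chi\,\tau_t(U)/|U|\qquad\text{for every $t$ and every slot $U$ of $j$ with }|U|\ge\chi\ell_j .
\end{equation}
Put $G=N/\gamma$. Call a pair $(I,t)$, where $I$ is a slot of $j$, \emph{cheap} if $E_j(I)\le Gy_j$ and $\tau_t(I)\le Gy_j$.
By the first condition and~(\ref{eq:density}), there is a constant $H\ge\chi$ such that every cheap pair has $\ell_j/H\le|I|\le H\ell_j$.

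Put $H'=4QAH/\gamma$. Choose a sufficiently large power of two $L$, and then a sufficiently large constant $G'$.
\emph{Frames} are the boxes of lengths $2^eL^i$, $i\in\mathbb Z$, for a random $e\in\{0,\ldots,\log_2L-1\}$.
The \emph{frames of $j$} are those of the smallest such length exceeding $\ell_j$. Each consists of $L$ \emph{subframes}.
Every frame receives a random one of $1/\gamma$ colors.
Cut the positive reals into intervals whose ends have ratio $G'$, and delete every $(1/\gamma)$-th of them, with a random offset.
The maximal remaining intervals are the \emph{bands}, and $\theta(b)$ is the upper end of band $b$.
A job is \emph{regular} if:
\begin{enumerate}
\item[(R1)] $\theta_j$ lies in a band, and $y_j\ge\gamma Y/n$;
\item[(R2)] no frame length lies in $[\ell_j/H',H'\ell_j]$;
\item[(R3)] for each frame length of at least $|W_j|/\gamma$, some frame of that length contains $W_j$;
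\item[(R4)] the ends of $W_j$ lie in the same frame of $j$, or in frames of $j$ of different colors.
\end{enumerate}
The jobs with $y_j<\gamma Y/n$ have total penalty at most $\gamma Y$, and each other condition fails with probability $O(\gamma)$.

A \emph{placement} of a regular job $j$ is a cheap pair $(I,t)$ such that $I\in\F$, $t\ge t(I)$, and $I$ lies in one frame of $j$.
By (R2), the unit of $I$ is a multiple of the subframe length.
The \emph{core} of $I$ is $I$ without one unit at each end.
Jobs will eventually run in their cores, which costs a factor $1+O(\eps)$.

The \emph{reference placements} are the cheap pairs $(I_j,t_j)$ of the regular jobs $j\notin\mathcal D$ for which $R_j$ lies in one frame of $j$.
Their \emph{full cost} is $E_j(I_j)+f_{t_j}(I_j)+\psi_{t_j}E(T,I_j)$, where
$\psi_0=\delta c_0N^2$ and $\psi_t=2c_0^2\Lambda^2\sum_{N_{t-1}<k\le N_t}k^2\omega(k)$.
The last term will pay for certificates.

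\begin{proposition}\label{prop:reference}
(a) The full costs of the reference placements and the penalties of all other jobs sum to $(1+O(\eps))\OPT_m$ in expectation.

(b) If $(I_j,t_j)$ and $(I_i,t_i)$ are reference placements and $I_j\subseteq V\subseteq I_i$ for a frame $V$, then $t_j\ge t_i$.
\end{proposition}
\begin{proof}
(a) We have bounded the energies, the fees and $y(\mathcal D)$.
The terms with $\psi$ sum to at most $\sum_tN_t\psi_tE(T)\le(\eps+\zeta)E(T)$.
By~(\ref{eq:prices}), the jobs whose pair is not cheap have expected total penalty $O(\gamma)(Y+\OPT_m)$.
A cheap pair has $|R_j|\le AH\ell_j$.
By Proposition~\ref{prop:discrete} and (R2), the probability that a regular job has a cheap pair while $R_j$ crosses the boundary of a frame of $j$ is at most $2AH/H'\le\gamma$.

(b) The subframes of $j$ are shorter than $I_j$, so $V$ contains the frame of $j$ around $I_j$.
Hence $R_j\subseteq V\subseteq R_i$, and the depth of $j$ is at least that of $i$. Also $t(I_j)\ge t(I_i)$.
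\end{proof}

Let $3V$ be the frame $V$ extended by its own length on both sides.
Call $V$ \emph{$b$-open} if $\tau_t(3V)\le GL\,\theta(b)|V|$ for some tier $t\ge t(V)$.
Open frames separate the jobs of higher bands, in the following sense.

\begin{proposition}\label{prop:separate}
Let $V$ be $b$-open, and let $j$ be a regular job in a band above $b$.
If the core of a placement of $j$ meets $V$, then the core contains $V$, or $W_j\subseteq V$.
\end{proposition}
\begin{proof}
If $V$ is shorter than the frames of $j$, then the ends of the core are multiples of $|V|$, and the core contains $V$.
Otherwise $|V|\ge H'\ell_j$.
If $|W_j|\le\gamma|V|$, then $W_j\subseteq V$ by (R3).
If not, $W_j\cap3V$ has length at least $\gamma|V|\ge\chi\ell_j$.
Then~(\ref{eq:density}) gives $\theta_j\le2c_1\chi GL\theta(b)/\gamma<G'\theta(b)$, which is impossible in a band above $b$.
\end{proof}

\paragraph{Types.}
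The \emph{type} of a regular job records $w_j$, $y_j$, and the following.
If $W_j$ lies in one frame of $j$, it records which of the $L$ subframes $W_j$ contains.
Otherwise it records the colors of the frames at the left and right ends of $W_j$.
By (R1) there are $O(\log n)$ penalties, and a penalty and a band leave a constant number of works.
So \emph{each band has $O(\log n)$ types}.

Within a type, placements can be treated as points.
In the first case, represent a placement by any of its points.
In the second, use a point just inside its left end if its frame has the left color, and just inside its right end otherwise.
By (R4), no frame contains both a left end and a right end of windows of this type.
In both cases, a placement of one job is a placement of another job $j$ of the same type, at the same cost, if and only if its point lies in $W_j$.
We choose these points different from all events.

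\section{One Additional Processor: Algorithm}\label{sec:algorithm}

Consider $n'$ jobs of one type, a subset $O$ of them, a multiset $P$ of points, and integer capacities $Z_j\ge0$.
Let $\nu_O(P,Z)$ be the largest number of points that can be assigned to jobs of $O$ whose windows contain them, with job $j$ taking at most $Z_j$ points.
We can replace the unit capacities by very sparse ones.

\begin{lemma}\label{lem:sample}
We can draw capacities $Z$ such that, calling $j$ a \emph{token} if $Z_j>0$:
\begin{enumerate}
\item[(a)] every point lies in the windows of at most $\gamma^{-O(1)}$ tokens;
\item[(b)] given the set of tokens, their capacities are independent geometric variables with known parameters $p_j$;
\item[(c)] for every fixed $O$, we have $\Ex\big[\max_P|\nu_O(P,Z)-\nu_O(P,\mathbf 1)|\big]\le\gamma n'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Enlarge the windows slightly so that their ends are distinct, and identify the ends with their ranks $1,\ldots,2n'$.
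In this proof intervals are sets of consecutive integers, and $|I|$ is the cardinality.
Let $q=\Theta(1/\gamma)$ be large enough, and put $p_j=\min\{1,q^5/|W_j|\}$.
Sample each job independently with probability $p_j$.
A sampled job gets a geometric capacity of mean $1/p_j$, and the others get $0$.
Then $\Ex[Z_j]=1$ and $\mathrm{Var}(Z_j)\le2|W_j|/q^5$.

By K\H onig's theorem,
$\nu_O(P,Z)=\min_U\big(|P\cap U|+\sum_{j\in O,\,W_j\not\subseteq U}Z_j\big)$,
where $U$ runs over the unions of windows.
Let $\Delta(I)=\sum_{j\in O,\,W_j\subseteq I}(Z_j-1)$.
The error in (c) is thus at most twice the maximum of $\sum_I|\Delta(I)|$ over all families of disjoint intervals $I\subseteq[1,2n']$.

Let $\mathcal G$ consist of the intervals $(a2^i,b2^i]$ with integers $i\ge0$ and $a<b\le a+q+2$.
Every $I$ satisfies $I^-\subseteq I\subseteq I^+$ for some $I^\pm\in\mathcal G$ with $|I^+\setminus I^-|\le4|I|/q$.
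For disjoint intervals $I$, the $I^-$ are distinct, and so are the $I^+$.
Since capacities are nonnegative, $|\Delta(I)|\le|\Delta(I^-)|+|\Delta(I^+)|+4|I|/q$.
Using $|\Delta(I')|\le|I'|/q+q\Delta(I')^2/|I'|$, we bound the maximum by
\[
O(n'/q)+2q\sum_{I'\in\mathcal G}\Delta(I')^2/|I'| .
\]
The members of $\mathcal G$ containing $W_j$ satisfy $\sum1/|I'|=O(q^3/|W_j|)$.
So the expectation of this bound is $O(n'/q)$.

Finally, set $Z_j=0$ if at least $q^6$ other sampled windows contain an end of $W_j$.
This event is independent of $Z_j$, and the probabilities of these events sum to at most $\sum_ip_i|W_i|/q^6\le n'/q$.
Thus the expected capacity lost is at most $n'/q$, and (c) follows.
The rule depends only on the sampled set, which gives (b).
For (a), take a minimal token window through the point; all the others contain one of its ends.
\end{proof}

\algo{Peel} is recursive.
A call receives a multiset $\J'$ of regular jobs, an interval $U$, a list $\Phi$ of tier-$0$ ranges fixed earlier, and a budget $s\le K$.
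It returns placements inside $U$ for some of its jobs, and certificates for $m$ processors.
Its \emph{value} is the sum of the energies and fees of the placements, the costs of the certificates, and the penalties of the other jobs.
Different calls do not check their placements against each other; we resolve the conflicts afterwards.

\paragraph{Calls with $s=0$.}
We use only the tiers $t\ge1$ and minimize the value fractionally, with height variables in place of certificates.
The load of tier $t$ on each intersection $X$ must be at most
\[
\min\Big\{4\eps^2N_t,\ (1-6\eps)\Big(N_{t-1}+\sum_{N_{t-1}<k\le N_t}u_{X,k}\Big)\Big\}.
\]
For the certificates of Proposition~\ref{prop:height}, this is at most $g^5_t(X)$.
We draw the placements independently and thin each tier to $g^6_t$.

\paragraph{Calls with $s>0$.}
Let $b$ be the lowest band in $\J'$, and let $\B$ be the multiset of its jobs.
Group the other jobs into \emph{classes} according to the smallest $b$-open frame containing their window, using $\mathbb R$ if there is none.
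An \emph{offer} has three parts:
\begin{itemize}
\item an open interval $U'\subseteq U$ whose ends are ends of members of $\F$;
\item a \emph{list} of at most $KL$ jobs of $\B$ with tier-$0$ placements in $U'$, such that these ranges together with $\Phi$ form a family $\Phi'$ of load at most $K$;
\item $n_j$ \emph{copies} of each token $j\in\B$ whose window contains an end of $U'$, at most $n$ in total.
\end{itemize}
There are at most $\varrho=O(\log n)$ such tokens.
We require that, for some power of two $v$, every $n_jy_j$ is a multiple of $v$ and $\sum_jn_jy_j\le2\varrho v/\gamma$.
This leaves $2^{O(\varrho/\gamma)}$ vectors for each of the $O(\log n)$ relevant values of $v$.
Hence the number of offers is polynomial.

The offer \emph{absorbs} the classes whose frames are strictly inside $U'$.
It calls \algo{Peel} with $U'$, $\Phi'$ and $s-1$ on these classes, the copies, and the unlisted jobs of $\B$ with windows in $U'$.
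For each listed range $I$, it also certifies every intersection $X\subseteq I$ of members of $\Phi'$, at level $\load_{\Phi'}(X)$.
An offer for which this is impossible is omitted.

The \emph{points} of the offer are its placements of band $b$, whether listed or returned by the call.
Its \emph{cost} is the value of the call, plus the listed energies and the costs of the new certificates, minus the values of the absorbed classes, minus the penalties of the jobs of band $b$ that the call left unplaced.

\begin{algorithm}[h!]
\algo{Peel($\J',U,\Phi,s$)}, for $s>0$ and $\J'\ne\emptyset$
\begin{algorithmic}[1]
\STATE Run \algo{Peel} on each class, with the same $U$, $\Phi$ and $s$;
\STATE Draw tokens for each type in $\B$ by Lemma~\ref{lem:sample}, and evaluate all offers;
\STATE Select offers with disjoint intervals, as described below;
\STATE For each type, give their points to the jobs of $\B$ by a maximum matching, and delete the unmatched points;
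\RETURN the resulting output of the selected offers, together with that of the classes they do not absorb;
\end{algorithmic}
\end{algorithm}

The value of the call is at most the sum of the values of all classes, plus $y(\B)$, plus
\begin{equation}\label{eq:select}
(\text{cost of the selected offers})-\sum_{\text{types}}y\cdot\nu(P,\mathbf 1).
\end{equation}
Here $y$ is the penalty of the type, $P$ is its multiset of selected points, and $\nu$ refers to all its jobs.

To carry out Line~3, draw a second, independent set of tokens, and keep their capacities hidden.
Select offers from left to right.
After each selection, process the offer's points from left to right.
Give each point to the live token of its type with the earliest deadline among those whose windows contain it, if there is one.
That token $j$ earns $y_j$ and then dies with probability $p_j$.
By Lemma~\ref{lem:sample}(b), this simulates the hidden capacities.
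The greedy rule yields a maximum matching~\cite{Glover}, so it serves exactly $\nu(P,Z)$ points.

The future of this process depends only on the right end of the last offer, and on which of the tokens whose windows contain that end are alive.
These are $O(\log n)$ bits.
Transition probabilities are computed one point at a time in the same way.
So dynamic programming finds, in polynomial time, a policy minimizing the expected cost minus earnings, and we run that policy.
The bound in Lemma~\ref{lem:sample}(c) is uniform in $P$, so it applies even though the policy is adaptive.
It follows that \emph{the expectation of~(\ref{eq:select}) exceeds its minimum over all selections by at most $2\gamma\,y(\B)$}.

The initial call has all regular jobs, $U=\mathbb R$, $\Phi=\emptyset$ and $s=K$.
The calls in Line~1 partition a proper subset of the jobs, and those in Line~2 decrease $s$.
Hence the total running time is polynomial.

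\begin{lemma}\label{lem:value}
The expected value of the initial call, plus the penalties of the irregular jobs, is at most $(1+O(\eps))\OPT_m$.
\end{lemma}
\begin{proof}
Fix the random choices of Section~\ref{sec:structure}, and consider a call whose list $\Phi$ comes from reference placements.
A \emph{witness} assigns further reference placements inside $U$ injectively to jobs of $\J'$, each to a job of its type whose window contains it.
We require that each of these in tier $0$ lies in at least $K-s$ ranges of $\Phi$.
The cost of a witness is the sum of its full costs and the penalties of the unassigned jobs.
We prove by induction on $s$, and then on $|\J'|$, that
\[
\Ex[\text{value}]\le\text{cost of the witness}+(\zeta+5s\gamma)\,y(\J').
\]
Together with Proposition~\ref{prop:reference}(a), this gives the lemma.

If $s=0$, the witness has nothing in tier $0$, because that tier has load at most $K$.
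For $N_{t-1}<k\le N_t$, set $u_{X,k}=1$ if $\load_T(X)\ge k$ and $X$ lies in a range of the witness in tier $t$.
The reference loads are at most $g^4_t$, so the witness is now feasible for the linear program.
By Proposition~\ref{prop:height}(b), the terms with $\psi_t$ pay for the height variables.
Thinning adds $\zeta y(\J')$.

Let $s>0$. We make one offer for each connected component $U'$ of the union of the witness ranges of band $b$.
Call a range of this component \emph{leading} if its frames are the longest.
Any other range of the component lies in a frame inside a leading range.
So the leading ranges cover $U'$ and lie in one frame, and at most $KL$ of them are in tier $0$. We list those.
A window lies in at most $N^2$ intersections of members of $\Phi'$, so by~(\ref{eq:cover}) the terms with $\psi_0$ pay for the new certificates.

Every unlisted tier-$0$ range of this component, and every tier-$0$ range of an absorbed class, lies in a frame inside a leading range.
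By Proposition~\ref{prop:reference}(b), that leading range is listed.
Thus the requirement on witnesses passes to the budget $s-1$.

Let $O$ be the set of unlisted jobs of $\B$ that have a witness range, but whose window is not inside its component.
For each type, assign as many of their ranges as possible to the tokens in $O$, with the capacities drawn in Line~2.
By Lemma~\ref{lem:sample}(c), the expected total penalty of the ranges lost is at most $\gamma y(\B)$.
No window of $O$ lies inside any component.
So a token that receives a range in $U'$ has a window containing an end of $U'$.
Make one copy of the token for each such range, and give the range to the copy.

If the copies in $U'$ have total penalty $Y'>0$, take the power of two $v\in(\gamma Y'/(2\varrho),\gamma Y'/\varrho]$.
Delete copies so as to round each $n_jy_j$ down to a multiple of $v$. This is possible because penalties are powers of two, and it loses at most $\gamma Y'$.
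We now have valid offers, with witnesses for their calls and for the remaining classes.
The copies have total penalty at most $y(O)$, and at least $y(O)-2\gamma y(\B)$ in expectation.

If these offers are selected, the listed jobs and the jobs inside components can keep their own points.
The points returned for the copies can be assigned to $O$ within the capacities of Line~2.
By Lemma~\ref{lem:sample}(c) again, they can be matched to distinct jobs of $O$, up to an expected penalty of $\gamma y(\B)$.
Line~3 loses another $2\gamma y(\B)$.

Altogether, the expected value is at most $5\gamma y(\B)$ plus the following: the expected values of the calls of our offers and of the remaining classes, the full costs of the listed jobs, and the penalties of the unassigned jobs of $\B$ that are passed to no call.
The jobs of $\B$ and their copies occur only in calls with budget $s-1$, so the induction hypothesis gives the claim.
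\end{proof}

It remains to resolve the conflicts.
Add a certificate of level $N_{t-1}$ on each returned range of tier $t\ge1$; the term $\phi_t$ of the fee pays for it.
Let $h$ be the height of all the certificates.

\begin{lemma}\label{lem:conflict}
We can remove placements so that the remaining cores have load at most $\min\{h(X),K+(1-\eps)h(X)\}$ on every $X$.
The penalties of the removed jobs are covered by the terms $\mu$ of the fees, up to $\gamma Y$.
\end{lemma}
\begin{proof}
Write $(I_j,t_j)$ for the returned placements.
First, whenever $t(I_i)<t_i$, remove all jobs of $\J(I_i)$. The fee of $i$ pays for them.
For two remaining jobs $i,j$ of the same tier, we say that
\begin{itemize}
\item $i$ \emph{shades} $j$ if $W_j\subseteq V\subseteq I_i$ for a frame $V$ that is $b$-open for some band $b$ below that of $i$;
\item $i$ \emph{crowds} $j$ if $j$ is in a lower band and $I_j$ lies in the frame of $i$ around $I_i$.
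\end{itemize}

The calls that contribute to the output form a tree, in which we attribute the list of an offer to the offer's call.
The placements created along one path from the root have load at most $\min\{K,h\}$ in tier $0$, and at most $g^6_t$ in tier $t\ge1$.
Line~4 changes the owner of a placement only within the lowest band of a call.
So, at every ancestor whose lowest band is lower than that of a placement, its final owner belongs to a class that was passed down its branch.

\emph{Claim. In any nonempty set of placements of one tier $t$ whose cores intersect, there are a member $j$ and a path such that every member created off the path shades or crowds $j$.}

Let $x$ be a common point of the cores that is not an end of a box.
Descend from the root as long as the subtree of some child contains members.
Move to an offer if possible; at most one qualifies, since their intervals are disjoint.
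Otherwise move to the qualifying class with the smallest frame.
Let $j$ be a member created at the last call.
A member $i$ off the path leaves it at some call, with lowest band $b$, into a class that was not absorbed.

Suppose that $j$ is in a band above $b$, and let $V$ be the frame of its class at that call.
The frames of the classes of $i$ and $j$ both contain $x$, and by our choice of the path $V$ is strictly smaller.
Thus $W_i\not\subseteq V$. Proposition~\ref{prop:separate} gives $V\subseteq I_i$, so $i$ shades $j$.

Suppose that $j$ is in band $b$. Then the path enters an offer, whose interval $U'$ contains $I_j$.
If the frames of $i$ are at least as long as those of $j$, then $i$ crowds $j$.
Otherwise $I_i$ lies in the subframe $V$ of $j$ around $x$, and so $t(V)\le t(I_i)\le t$.
As $V$ is in the core of $I_j$, we have $\tau_t(3V)\le\tau_t(I_j)\le Gy_j\le GL\theta(b)|V|$.
Hence $V$ is $b$-open, and $W_i\subseteq V\subsetneq U'$ by Proposition~\ref{prop:separate}.
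But then the class of $i$ was absorbed, a contradiction. This proves the claim.

Put $e_0=1$ and $e_t=\eps N_{t-1}/2$ for $t\ge1$, so that $N_t/e_t\le N$.
Remove every job of tier $t$ that is shaded by at least $e_t$ jobs.
To bound the loss, let $i$ shade $j$ through $V$.
After the first removal we have $t=t(I_i)\le t(V)\le t(W_j)\le t(I_j)\le t$.
Let $t'\ge t$ be a tier showing that $V$ is $b$-open.
If $t'=t$, then $\mu_t(V)\le N_t\tau_t(3V)$.
If $t'>t$, then $t(3V)<t'$ and $\mu(V)\le\tau_{t'}(3V)$.
In both cases $\mu_t(V)\le N_tGL\theta_i|V|/G'$.
Summing over the maximal such frames in $I_i$, the jobs shaded by $i$ have total penalty at most $N_tGLHy_i/G'$.
So this step removes a penalty of at most $NGLHY/G'$.

Jobs of the same band do not crowd each other.
By the claim, the cores of one band in tier $t$ now have load at most $6\eps^2N_t+e_t\le N_t$.
A job of band $b$ has penalty at most $2H\theta(b)$ times the length of its core, and the frames of $i$ have length at most $L\ell_i$.
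Summing the geometric series over the lower bands, the remaining jobs crowded by $i$ have total penalty at most $4N_tHLy_i/G'$.
Remove every job of tier $t$ that is crowded by at least $e_t$ jobs.
This removes a penalty of at most $4NHLY/G'$.
For large $G'$, the two losses sum to at most $\gamma Y$.

By the claim, the cores of tier $0$ containing $X$ now come from one path, so their load is at most $\min\{K,h(X)\}$.
Those of tier $t\ge1$ have load at most $g^6_t(X)+2e_t\le g^7_t(X)$.
If $t\ge1$ is the highest tier of a core containing $X$, then $h(X)\ge N_{t-1}$.
The total load is then at most $(1-3\eps)h(X)+14\eps^2N_{t-1}\le(1-\eps)h(X)$.
\end{proof}

\begin{algorithm}[h!]
\algo{PlusOne}
\begin{algorithmic}[1]
\STATE Compute the reserve, prices, frames and bands of Section~\ref{sec:structure};
\STATE Make the initial call of \algo{Peel}, and remove placements as in Lemma~\ref{lem:conflict};
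\STATE Raise the level of every certificate by one, and add a root of level $1$;
\STATE Place the remaining jobs in their cores, and let all other jobs use the reserve;
\RETURN the schedule given by Corollary~\ref{cor:reserve} for $M=m+1$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
For every fixed $\alpha>1$ and $\eps>0$ there is a randomized polynomial-time algorithm that, given any instance of $S|r_j,d_j|E$ with $m$ processors, returns a non-preemptive schedule on $m+1$ processors whose energy is, with high probability, at most $(1+\eps)\OPT_m$.
\end{theorem}
\begin{proof}
After Line~3 of \algo{PlusOne}, all certificates are valid for $m+1$ processors, their costs have not increased, and the height is $h+1$.
By Lemma~\ref{lem:conflict}, the placed jobs satisfy condition (i) of Lemma~\ref{lem:complete} for this height.
Level $1$ of the reserve is covered by the root, so each job that uses the reserve contributes at most its penalty.
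The root costs at most $\delta c_0\OPT_m$.

By Corollary~\ref{cor:reserve}, the expected energy is therefore at most $1+O(\eps)$ times the expected sum of four terms: the value of the initial call, the penalties of the irregular jobs, $\gamma Y$, and the cost of the root.
By Lemma~\ref{lem:value}, this is $(1+O(\eps))\OPT_m$.
Rescaling $\eps$ and returning the best of polynomially many runs completes the proof.
\end{proof}

\end{document}
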